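# Query-Optimal Group Testing in Two Stages: Balanced Workload and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding at most $d$ defectives among $n$ elements takes essentially $d\log_2(n/d)$ group tests. Damaschke and Sheikh Muhammad asked whether a randomized strategy can meet this bound, up to a factor $1+o(1)$, in two stages that share the queries evenly. For few defectives one can split an optimal one-stage design, but no such design exists for $d=n^\theta$ with $0.41\le\theta<1$. For a known bound $d$, we show that the answer is yes for all $d\le\sqrt n$, with vanishing failure probability. It is no if $\ln^2 n\le n/d\le e^{o(\sqrt{\ln n})}$: there, query-optimal two-stage strategies exist, but each asks almost all its queries in stage 1. The range in between remains open. We also determine how reliable two stages can be when $n^{\Omega(1)}\le d\le\sqrt n$. Balanced query-optimal strategies fail with probability at least $n^{-O(\log n)}$, whereas unrestricted query-optimal strategies reach failure probability $\epsilon$ if and only if $\log(1/\epsilon)=o(\sqrt d\,\log^{3/2}n)$.

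**Keywords:** group testing, randomized algorithm, parallel queries, lower bound, failure probability

## 1 Introduction

Among $n$ elements there is an unknown set $D$ of at most $d$ defectives, where $d$ is known. A query names a subset, called a pool, and reveals whether the pool is positive, that is, whether it meets $D$. The task is to determine $D$ by few queries. See [3] for a survey and applications.

A *$(t_1,t_2)$-strategy* queries at most $t_1$ pools in parallel, then at most $t_2$ further pools chosen in view of the answers, and outputs a set. The limits hold for all answers and all random choices. The *failure probability* is the maximum, over all $D$ with $|D|\le d$, of the probability that the output is not $D$. We count only queries, not computation time.

We write $\log$ for base 2 and $\ln$ for base $e$, and put
$$H=d\log(n/d),\qquad L=\ln(n/d).$$
If $n/d\to\infty$, the entropy lower bound is $(1+o(1))H$. A strategy is *query-optimal* if $t_1+t_2\le(1+o(1))H$, and *balanced* if $t_1/t_2\to1$.

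Damaschke and Sheikh Muhammad [5] gave a query-optimal two-stage strategy for $d=n^{o(1)}$. It separates the defectives in a short first stage and searches for them in a long second stage. They asked whether the workload can be balanced instead.

Much has been learned since, mostly for a random set of exactly $d=n^\theta$ defectives. One stage can be query-optimal for $\theta\le1/3$ [13], and Coja-Oghlan et al. [4] showed that the threshold for this is $\theta=\ln2/(1+\ln2)\approx0.409$. Below the threshold the question is trivial, since half of the pools can be postponed. Above it, two stages still allow query-optimality with vanishing failure probability [12, 4]. (The bound $H/\ln 2$ of Mézard and Toninelli [11] concerns error-free strategies.) However, these strategies find almost all defectives in stage 1 and use stage 2 only for corrections.

*We show that a balanced workload remains possible beyond the one-stage threshold, and that it becomes impossible when the defectives are numerous or the failure probability is very small.*

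Theorem 1 gives balanced query-optimal strategies for all $d\le\sqrt n$. To our knowledge these are the first query-optimal two-stage strategies above the one-stage threshold in which stage 2 has a constant share of the queries. Theorem 2 is a lower bound for arbitrary pools in both stages. It rules out balance for nearly linear $d$, and also for high reliability. We use it in Theorem 3 to determine which failure probabilities are compatible with query-optimality, for $n^{\Omega(1)}\le d\le\sqrt n$. A final side result links the workload to a second question of [5], about a $\log\log n$ term in the cost of a verified outcome.

Several ingredients are borrowed. Random cells followed by a search with Sperner families come from [5, 14]. Placing each element in several bins with signatures is familiar from [9], where the constant factors are larger. Our decoder is the "definite defectives" rule of [2], and correcting an approximate first stage is the idea of [12]. Correlation inequalities were used to find disguised elements in [11, 1, 4]. In Theorem 2 we need one after conditioning on stage 1, so that it also applies to adaptively chosen pools.

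## 2 Balanced Workload Beyond the One-Stage Threshold

We start with a one-stage routine that finds most defectives. Such results are known [13, 12]. We prove a version with an explicit tail bound that needs only an upper bound on $|D|$.

**Lemma 1.** *Fix $0<\gamma\le0.4$ and let $n/d$ be large enough. One stage of $\lceil(1+\gamma)H\rceil$ random queries yields a set $\hat D$ with $|\hat D|\le|D|$ such that, for every integer $s\ge d\sqrt{d/n}$,*
$$\Pr[\,|D\setminus\hat D|\ge s\,]\le e^{-\gamma sL/5}.$$

*Proof.* Let $q=2^{-1/d}$. Put each element in each of the $t=\lceil(1+\gamma)H\rceil$ pools independently with probability $1-q$. Note that $q^t\le e^{-(1+\gamma)L}$. Let $\hat D$ be a smallest set consistent with the answers.

If $|D\setminus\hat D|=\ell$, then some set $(D\setminus F)\cup G$ is consistent, where $F\subseteq D$, $|F|=\ell$, $G\cap D=\emptyset$ and $h:=|G|\le\ell$. Fix $F$ and $G$. Both $D$ and this set have at most $d$ elements, so a pool distinguishes them with probability at least $\frac12(1-q^h)+\frac12(1-q^\ell)$. By concavity, $(1+u)/2\le u^{0.4}$ for $u\in[\frac12,1]$. Hence the set is consistent with probability at most
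$$\left(\frac{q^h+q^\ell}{2}\right)^t\le q^{\,t(h+0.4(\ell-h))}.\tag{1}$$

Choose $0<\xi<1$ with $(1-\xi)(1+\gamma)/2-\xi\ln(1/\xi)\ge1/2+\gamma/4$, and let $\eta=e^{-4/\xi}$. Consider any $\ell\ge s$.

*Case $\ell\ge\eta d$.* The bound (1) is at most $e^{-hL-\gamma\ell L}$. There are at most $2^d$ sets $F$, and $\sum_h\binom nh e^{-hL}\le e^d$. So this $\ell$ has probability at most $e^{\ell(2/\eta-\gamma L)}$.

*Case $\ell<\eta d$.* Let $P_F$ count the pools that meet $F$ but not $D\setminus F$. It is binomial with mean $tq^{|D|}(q^{-\ell}-1)\ge(1+\gamma)\ell L/2$. Markov's inequality applied to $\xi^{P_F}$ gives
$$\Pr[P_F\le\xi\ell L]\le e^{-(1/2+\gamma/4)\ell L}.$$
Since $\ell\ge de^{-L/2}$, there are at most $(ed/\ell)^\ell\le e^{\ell(1+L/2)}$ sets $F$. Thus all of them have $P_F>\xi\ell L$, except with probability $e^{\ell(1-\gamma L/4)}$.

Now fix the pool memberships of $D$ so that this holds. For consistency, $G$ must meet all pools counted by $P_F$. As $1-q^h\le\ell/d$, this has probability at most $(\ell/d)^{\xi\ell L}$. The number of pairs $(F,G)$ is at most
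$$(ed/\ell)^\ell(en/\ell)^\ell=e^{\ell(2+L+2\ln(d/\ell))}.$$
For $\xi L\ge8$ we have $(\xi L-2)\ln(d/\ell)\ge3L$, so these pairs contribute at most $e^{\ell(2-2L)}$.

Summing over $\ell\ge s$ proves the assertion for large $L$. □

We also use two standard designs.

**Lemma 2.** *For $2\le s\le n$, at most $s$ defectives among at most $n$ elements can be identified in one stage*

*(a) by $O(s\log n)$ random queries, with failure probability at most $1/n$ (see [3]);*

*(b) by $O((s\log n/\log s)^2)$ queries, without error [8].* □

Separating all defectives by one random partition, as in [5], requires about $d^2$ cells. Finding the positive cells then costs about $d\log d$ queries, which exceeds $H/2$ once $d>n^{1/3}$. We use several coarse partitions instead. None of them separates the defectives, but every defective can be recognized in at least one.

**Theorem 1.** *Fix $0<\beta\le1/2$ and $\delta>0$. For large $n$ and every $d\le\sqrt n$ there is a strategy with*
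$$t_1\le(1+\delta)(1-\beta)H,\qquad t_2\le(1+\delta)\beta H$$
*and failure probability $n^{-\Omega(1)}$. In particular, for $d\le\sqrt n$ there are balanced query-optimal strategies with failure probability $o(1)$.*

*Proof.* The last statement follows by taking $\beta=1/2$ and letting $\delta$ tend to 0 slowly. For the first, choose $0<\gamma\le0.4$ with $(1+\gamma)^3\le1+\delta$. If $d\le n^{1/3}$, Lemma 1 with $s=1$ identifies $D$, and we postpone a fraction $\beta$ of its pools. So let $n^{1/3}<d\le\sqrt n$, and put
$$m=\lceil6/\gamma\rceil,\quad g=(n/d)^{(1+\gamma)/m},\quad a=\lceil g^{1-\beta}\rceil,\quad b=\lceil g^\beta\rceil,\quad Q=ad.$$
Then $g=n^{\Omega(1)}$, and for large $n$,
$$ab\ge g,\qquad a^2\ge g\ge a,\qquad g^2\le(n/d)^{\gamma/2}\le\sqrt d.\tag{2}$$

Let $r$ be minimal with $\binom r{\lfloor r/2\rfloor}\ge b$, so $r=(1+o(1))\log b$. Fix $b$ subsets of $\{1,\dots,r\}$ of size $\lfloor r/2\rfloor$ and call them *labels*. No label contains another.

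There are $m$ *layers*. In each layer, every element receives a *pair* consisting of one of $Q$ cells and one of the $b$ labels. All choices are uniform and independent.

*Stage 1.* In each layer, apply Lemma 1 with the cells in the role of elements. It selects at most $d$ cells. In total this takes
$$m\lceil(1+\gamma)d\log a\rceil=(1+o(1))(1+\gamma)^2(1-\beta)H$$
queries. An element is a *candidate* if all its $m$ cells are selected.

Take $s=\lceil d/\sqrt a\rceil$ in Lemma 1. With probability $1-e^{-n^{\Omega(1)}}$, at most $d/\sqrt a$ positive cells are missed in each layer. Define the number of *collisions* of a set in a layer as its size minus the number of cells it occupies. For $D$ this number is dominated by a binomial variable with parameters $d$ and $1/a$. By Chernoff's bound it is at most $2d/a$ in every layer, again with probability $1-e^{-n^{\Omega(1)}}$. If both events occur, at most $3md/\sqrt a$ defectives are not candidates.

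*Stage 2.* To the non-candidates we apply Lemma 2(a), at the cost of $O(d\log n/\sqrt a)=o(d)$ queries.

For the candidates we form $r$ pools in each selected cell of each layer. The $i$th pool consists of the candidates in that cell whose label in that layer contains $i$. These are at most $mdr=(1+\gamma+o(1))\beta H$ pools, and from now on we consider only them. A candidate *survives* if all its pools are positive. We declare it defective if it is the only survivor in one of its pools. Since defective candidates survive, every such declaration is correct.

It remains to bound the probability that a fixed $x\in D$ is a candidate but is not declared. Condition on the pairs of all elements of $D\setminus\{x\}$. We may assume that this set has at most $2d/a$ collisions per layer, since otherwise $D$ also has more.

In a given layer, call a pair *masked* if an element of $D\setminus\{x\}$ has this pair, or if its cell contains at least two elements of $D\setminus\{x\}$. By (2), the fraction of masked pairs is at most
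$$\frac d{Qb}+\frac{2d/a}{Q}=\frac1{ab}+\frac2{a^2}\le\frac3g.$$
Call $z\notin D$ a *rival* if, in every layer, its pair is masked or its cell is the cell of $x$. These notions do not depend on which cells were selected. We make two observations.

(i) *Every non-defective survivor $z$ is a rival.* Otherwise, in some layer, the cell of $z$ contains no defective, or a single defective with a different label. Then some pool of $z$ is negative.

(ii) *Suppose that $x$ is a candidate and that, in some layer, its pair is not masked and its cell contains no rival. Then $x$ is declared.* Indeed, by (i), this cell contains at most one other survivor, a defective with a different label. Some pool of $x$ avoids that element.

Hence, if $x$ is an undeclared candidate, the layers can be partitioned into a possibly empty set $J_0$ and nonempty sets $J_1,\dots,J_k$, $k\ge0$, with the following properties. The pair of $x$ is masked in all layers of $J_0$, and there are distinct rivals $z_1,\dots,z_k$ such that $z_i$ shares the cell of $x$ in all layers of $J_i$.

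Fix such a partition and put $\sigma=4/g$. The condition on $J_0$ has probability at most $\sigma^{|J_0|}$. Now condition also on the pairs of $x$. Since $3/g+1/Q\le\sigma$, a given $z\notin D$ can serve as $z_i$ with probability at most $Q^{-|J_i|}\sigma^{m-|J_i|}$. By (2), for large $n$,
$$n\sigma^m=4^m d\,(d/n)^\gamma\le d/g^2\le\sigma^2Q,\qquad\text{and}\qquad\sigma^2Q\ge1.$$
As $|J_i|\ge1$, the sum of these probabilities over all $z$ is at most
$$nQ^{-|J_i|}\sigma^{m-|J_i|}=\frac{n\sigma^m}{(\sigma^2Q)^{|J_i|}}\,\sigma^{|J_i|}\le\sigma^{|J_i|}.$$

Distinct elements have independent pairs. A union bound over $(z_1,\dots,z_k)$ therefore shows that the partition contributes at most $\sigma^m$. There are at most $(m+1)^m$ partitions and $d$ choices of $x$, which gives a total of
$$d\,(m+1)^m\sigma^m=O\big((d^2/n)(d/n)^\gamma\big)=O(n^{-\gamma/2}).$$
All other failure events together have probability $O(1/n)$. □

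**Remarks:**

(1) In a one-stage design with about $H$ pools, a fraction of roughly $(d/n)^{\ln2}$ of the defectives is hidden by the others, and this causes the threshold $0.409$ [4]. Our stage 2 reserves separate pools for each cell found positive. This lowers the fraction of lost defectives to about $d/n$.

(2) The assumption $\beta\le1/2$ enters through $a^2\ge g$. It ensures that meeting two other defectives in a cell is no more likely, up to a constant, than meeting one with the same label.

## 3 When the First Stage Must Do the Work

For the lower bounds we pass to the statistical model. Fix $0<\xi\le1/4$, and let $\mu$ be the distribution in which each element is defective independently with probability
$$p=(1-\xi)d/n.$$
By Chernoff's bound, $(1-2\xi)d\le|D|\le d$ except with probability $e^{-\Omega(d)}$. So if a strategy has failure probability $\epsilon$, we can fix its random choices to get a deterministic strategy that fails under $\mu$ with probability at most $\epsilon+e^{-\Omega(d)}$.

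For this deterministic strategy, let $y=y(D)$ denote the answers in stage 1, and let $V_y$ be the set of elements in no negative pool of stage 1. Then $D\subseteq V_y$. Adding elements of $V_y$ to $D$ changes neither $y$ nor the pools of stage 2. We also use Harris' inequality [7]: under a product measure, increasing events $A$ and $B$ satisfy $\Pr[A\cap B]\ge\Pr[A]\Pr[B]$.

**Theorem 2.** *For all $0<\gamma<1$ and $C\ge1$ there is a constant $K$ such that the following holds whenever $d\ge K$ and $L\ge K$. Every strategy with $t_1\le(1-\gamma)H$ and $t_1+t_2\le CH$ has failure probability*
$$\epsilon\ge1-\exp\big(-d\,e^{-KL^2}\big)-e^{-d/K}.$$

*Proof.* Let $\xi=\gamma/4$ and $t=CH$, and pass to a deterministic strategy as above. Since $p<1/2$, a smallest set consistent with all answers is a most likely one. We may therefore assume that the strategy outputs such a set.

Call $x\in D$ *disguised* if every queried pool containing $x$ contains another defective. Then $D\setminus\{x\}$ produces the same answers in stage 1, hence the same pools in stage 2, and the same answers there. So the strategy fails whenever some defective is disguised.

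For each $y$, consider the incidence graph between $V_y$ and the pools of both stages, and fix a maximal matching in it. Let $W_y$ be the set of matched elements, so $|W_y|\le t$. By maximality, every pool containing an element of $V_y\setminus W_y$ is matched. We call the element matched to it its *partner*.

*Many defectives lie outside $W_y$.* A set $D$ with $|D|\le d$ and $|D\setminus W_{y(D)}|<\xi d$ is specified by $y$, a subset of $W_y$ of size at most $d$, and fewer than $\xi d$ further elements. The number of such sets is at most
$$2^{t_1}\left(\frac{et}d\right)^d\left(\frac{en}{\xi d}\right)^{\xi d}\le\exp\big((1-\gamma+\xi)dL+O(d\ln L)\big).$$
Each of them with $|D|\ge(1-2\xi)d$ has probability at most $p^{|D|}\le e^{-(1-2\xi)dL}$. Together they have probability at most $\exp(-\xi dL+O(d\ln L))$, which is below $e^{-d}$ for large $L$. Hence $|D\setminus W_y|\ge\xi d$, except with probability $e^{-\Omega(d)}$.

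*Partners disguise one of them.* Condition on $y$ and on $B=D\setminus W_y$, where $|B|\ge\xi d$. A pool is *private* to $x\in B$ if its intersection with $B$ is $\{x\}$. At least $\xi d/2$ elements of $B$ have at most $k:=2t/(\xi d)=O(L)$ private pools. For each such $x$, let $W(x)\subseteq W_y$ be the set of partners of its private pools. These sets are pairwise disjoint and have size at most $k$. If $W(x)\subseteq D$, then $x$ is disguised.

The remaining randomness is $S=D\cap W_y$. Its law is the product measure with parameter $p$ on $W_y$, conditioned on the event $y(B\cup S)=y$. Since $B\cup W_y\subseteq V_y$, this event only says that $B\cup S$ meets every positive pool of stage 1. It is therefore increasing in $S$. The event that $S$ contains some $W(x)$ is increasing as well. By Harris' inequality, its conditional probability is at least its unconditional one, which is at least
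$$1-(1-p^k)^{\xi d/2}\ge1-\exp(-\xi dp^k/2).$$
Finally, $p\ge e^{-L}/2$ and $k=O(L)$ give $\xi p^k/2\ge e^{-KL^2}$ for large $K$. The terms $e^{-\Omega(d)}$ add up to at most $e^{-d/K}$. □

For nearly linear $d$, the question of [5] therefore has a negative answer, although query-optimality itself remains possible.

**Corollary 1.** *Let $\ln^2n\le n/d\le e^{o(\sqrt{\ln n})}$. Query-optimal two-stage strategies with failure probability $o(1)$ exist. Every query-optimal two-stage strategy whose failure probability is bounded away from 1 has $t_2=o(H)$.*

*Proof.* For existence, follow [12]. Apply Lemma 1 with $s=\lceil d/\ln n\rceil$. In stage 2, test the elements of $\hat D$ individually and apply Lemma 2(a) to the rest. This takes $O(d)=o(H)$ further queries. Let $\gamma$ tend to 0 slowly.

Conversely, $de^{-KL^2}\to\infty$ for every fixed $K$. So for every fixed $\gamma>0$, Theorem 2 forces $t_1>(1-\gamma)H$ when $n$ is large. □

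Theorem 2 also restricts balanced strategies in the range where they exist.

**Corollary 2.** *Fix $\theta,\gamma>0$ and let $n^\theta\le d\le\sqrt n$. Every strategy with $t_1\le(1-\gamma)H$ and $t_2=O(H)$ has failure probability at least $n^{-O(\log n)}$.*

*Proof.* Use $1-e^{-u}\ge\min\{u,1\}/2$ in Theorem 2. The term $e^{-d/K}$ is negligible compared with $e^{-K\ln^2n}$. □

**Remark:** We do not know whether balanced query-optimal strategies with small constant failure probability exist for $d=n^\theta$ with $1/2<\theta<1$. Replacing $L^2$ by $L$ in Theorem 2 would exclude them for $\theta$ close to 1.

## 4 Reliability and Verification

Without balance, two stages can be far more reliable than Corollary 2 allows. To find the limit we need Bassalygo's bound for cover-free families (see [6]), whose short proof we include.

**Lemma 3.** *Given $t$ pools on a set of more than $t$ elements, there are an element $x$ and a set $F$ of at most $\sqrt{2t}$ other elements such that every pool containing $x$ meets $F$.*

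*Proof.* We show by induction on $t$ that $|F|\le k$ is possible whenever $t<\binom{k+2}2$. This holds for $k=\lfloor\sqrt{2t}\rfloor$. Take any element $z$. If $z$ is alone in some pool, delete $z$ and that pool, and apply induction. Otherwise, if $z$ lies in at most $k$ pools, take $x=z$ and pick another element from each of them. This covers $t=0$, and hence $k=0$.

If $z$ lies in more than $k$ pools, delete $z$ and these pools. Fewer than $\binom{k+1}2$ pools remain. Apply induction with $k-1$, and add $z$ to the resulting $F$. □

**Lemma 4.** *Fix $\theta>0$ and $c<1/\ln2$, and let $n^\theta\le d\le\sqrt n$. If a strategy with $t_1+t_2\le cH$ has failure probability $\epsilon$, then*
$$\log(1/\epsilon)=O\big((1+\sqrt{t_2})\log n\big).$$

*Proof.* Choose $\xi$ so small that $\rho:=c\ln2/(1-\xi)<1$, and pass to a deterministic strategy as in Section 3. We first estimate $|V_y|$ as in [11]. By Harris' inequality,
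$$\Pr[x\in V_y]\ge\prod_{T\ni x}\big(1-e^{-p|T|}\big),$$
where $T$ ranges over the pools of stage 1. The inequality $-u\ln(1-e^{-u})\le\ln^22$ for $u>0$ yields
$$\frac1n\sum_x-\ln\Pr[x\in V_y]\le\frac{t_1\ln^22}{np}\le\rho L.$$
By Jensen's inequality, $\mathbb E|V_y|\ge ne^{-\rho L}\ge d\,n^{(1-\rho)/2}$. For large $n$ this gives $\mathbb E|V_y\setminus D|\ge t_2+1$. Hence $|V_y\setminus D|>t_2$ with probability at least $1/n$.

For each such $D$, apply Lemma 3 to $V_y\setminus D$ and the pools of stage 2 restricted to this set. The sets $D\cup F$ and $D\cup F\cup\{x\}$ produce identical answers in both stages. So the strategy fails on one of them, which we call $\varphi(D)$.

Let $k=\lfloor\sqrt{2t_2}\rfloor+1$. The set $\varphi(D)$ arises from $D$ by adding at most $k$ elements. Thus $\mu(\varphi(D))\ge p^k\mu(D)$, and every set has at most $(n+1)^k$ preimages under $\varphi$. It follows that
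$$\epsilon+e^{-\Omega(d)}\ge\frac1n\left(\frac p{n+1}\right)^k\ge n^{-O(k)}.$$
Since $k\log n=o(d)$, the term $e^{-\Omega(d)}$ is negligible. □

**Theorem 3.** *Fix $\theta>0$ and let $n^\theta\le d\le\sqrt n$.*

*(a) For every fixed $c$ with $1<c<1/\ln2$, the smallest failure probability of a strategy with $t_1+t_2\le cH$ is $\exp(-\Theta(\sqrt d\,\log^{3/2}n))$.*

*(b) Query-optimal two-stage strategies with failure probability at most $\epsilon=\epsilon(n)$ exist if and only if $\log(1/\epsilon)=o(\sqrt d\,\log^{3/2}n)$.*

*Proof.* (a) Lemma 4 with $t_2=O(d\log n)$ bounds the failure probability from below.

For the strategy, apply Lemma 1 with $\gamma=(c-1)/2$ and $s=\lceil\alpha\sqrt{d\log n}\rceil$, where $\alpha>0$ is a small constant. This $s$ is admissible for large $n$, since $d\sqrt{d/n}\le\sqrt d$. In stage 2, test $\hat D$ individually and apply Lemma 2(b) to the other elements. As $s=n^{\Omega(1)}$, this costs $d+O(\alpha^2d\log n)$ queries, which is below $\gamma H-1$ for small $\alpha$. The output is correct unless $|D\setminus\hat D|\ge s$, and this has probability at most $e^{-\gamma sL/5}$.

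(b) If $\log(1/\epsilon)=o(\sqrt d\,\log^{3/2}n)$, then by (a), $cH$ queries suffice for every fixed $c>1$ and large $n$.

Conversely, suppose that query-optimal strategies achieve $\log(1/\epsilon)=\Omega(\sqrt d\,\log^{3/2}n)$ along some sequence of $n$. Corollary 2 forces $t_1\ge(1-o(1))H$, hence $t_2=o(d\log n)$. Now Lemma 4 gives $\log(1/\epsilon)=o(\sqrt d\,\log^{3/2}n)$, a contradiction. □

We close with a side result. An outcome is *verified* if no set other than $D$, of any size, is consistent with the answers. The verifying two-stage strategy of [5] spends about $\frac d2\log\log n$ extra queries, and it was asked there whether this term can be avoided. For fixed $d$ it can, but a term of order $\log\log n$ is necessary if the workload is balanced. Part (a) below is essentially the classical random design bound [10], followed by a check.

**Proposition 1.** *Let $0<\epsilon<1$, and require a verified outcome with probability at least $1-\epsilon$ for every $D$ with $|D|\le d$.*

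*(a) This is possible with $t_1=d\log n+O(d\log(2d/\epsilon))$ and $t_2=d+1$.*

*(b) Every such strategy with $t_2\ge1$ satisfies $t_1+t_2\ge\log\binom nd+\frac12\log t_2+\log(1-\epsilon)$.*

*Proof.* (a) Use the design of Lemma 1 with $\lceil d\log n+2.5\,d\log(6d/\epsilon)\rceil$ pools. Then (1) is at most $n^{-h}(\epsilon/(6d))^\ell$. There are at most $d^\ell n^h/h!$ pairs $(F,G)$, so
$$\Pr[\hat D\ne D]\le e\sum_{\ell\ge1}(\epsilon/6)^\ell<\epsilon.$$
In stage 2, query each element of $\hat D$, and query the complement of $\hat D$ as one pool.

(b) Fix the random choices so that at least $(1-\epsilon)\binom nd$ sets of size $d$ are verified. Let $D\ne D'$ be two of them with the same answers in stage 1. If every pool of stage 2 that is positive for $D'$ were positive for $D$, then $D\cup D'$ would give the same answers as $D$, contrary to verification. So for each outcome of stage 1, these sets have distinct and pairwise incomparable outcomes in stage 2. By Sperner's theorem [15],
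$$(1-\epsilon)\binom nd\le2^{t_1}\binom{t_2}{\lfloor t_2/2\rfloor}\le\frac{2^{t_1+t_2}}{\sqrt{t_2}}.$$
□
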